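# Active Learning under Arbitrary Drift: Matching a Learner That Knows the Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the best trade-off between mistakes and label requests on an arbitrary stream of examples, for learners that may request the label of an earlier example. For any finite class of label models, noisy or not, one such learner matches on every stream the best learner that is told the whole unlabeled stream in advance. In the realizable case, the trade-off is characterized, for every stream and every family of drifting distributions, by a splitting index with deadlines. If labels must instead be requested on arrival, the label complexity can be superpolynomially larger, and we find the exact exponent of the loss at each threshold of a hierarchy of class sizes.

## 1 Introduction

Yang (2011) studied active learning on a stream whose distribution drifts within a family $\mathbb D$ while the labeling rule stays fixed. She bounded the mistakes and label requests of disagreement-based algorithms. She then asked for the optimal *trade-off* between the two, and whether the splitting index of Dasgupta (2005) describes it.

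We show that the answer depends on whether the learner has *recall*, meaning that it may request the label of an example it passed over earlier. Let $N$ be the number of label models and $T$ the length of the stream.

Our main result is that recall is nearly as good as knowing the future. Suppose that, on some stream, a learner told the entire stream in advance can guarantee $M$ excess mistakes with $Q$ labels. We give a single online learner with recall that, on every such stream, makes
$$O\big(M\log N+\log^3(NT)\big)\text{ excess mistakes and }O\big(Q\log^5(NT)\big)\text{ requests}$$
in expectation (Theorem 3). There is no condition on the drift or on the noise level, and $M$ and $Q$ may depend on the true model. It follows that one learner is nearly minimax for all families $\mathbb D$ at once.

In the realizable case we identify the trade-off explicitly. It is given by a splitting index $\rho$ in which each pair of classifiers must be split before a deadline. An algorithm running in time polynomial in $N$ and $T$ attains it with about $1/\rho$ labels (Theorems 1 and 2).

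Without recall, this characterization fails. If $N\le\rho^{-k(k+1)/2}$, then about $\rho^{-k}$ labels suffice, and the exponent $k$ cannot be improved (Theorems 4 and 5). For one family, recall reduces the number of labels from $\Omega(T^{1/3})$ to $O(\log^3T)$.

## 2 Definitions and Notation

Fix a horizon $T\ge4$, an instance space $\mathcal X$, and a class $\mathbb F$ of *models* $\eta:\mathcal X\to[0,1]$. A *stream* is a sequence $x=(x_1,\dots,x_T)\in\mathcal X^T$. Under the model $\eta$, the labels $Y_t\in\{-1,+1\}$ are independent, with $\mathbb P(Y_t=+1)=\eta(x_t)$. Each label is drawn only once.

In round $t$, the learner sees $x_t$, predicts $\hat Y_t$, and may then request labels. It sees no label that it does not request. Learners may be randomized, and we consider three kinds.

- An *immediate* learner may request only $Y_t$. This is Yang's protocol.
- A learner *with recall* may request any of $Y_1,\dots,Y_t$, adaptively.
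- A *clairvoyant* learner has recall and is told $x$ before the first round.

The excess loss of predicting $y$ at a point $z$ is
$$r_\eta(z,y)=|2\eta(z)-1|\cdot\mathbb I[y\ne\operatorname{sign}(2\eta(z)-1)].$$
Let $\bar M(x,\eta)=\mathbb E\sum_t r_\eta(x_t,\hat Y_t)$. This is the expected number of mistakes beyond those of the Bayes classifier. Let $\bar Q(x,\eta)$ be the expected number of labels requested.

Given budgets $M,Q:\mathbb F\to[1,\infty)$, a stream $x$ is *$(M,Q)$-feasible* if some clairvoyant learner has $\bar M(x,\eta)\le M(\eta)$ and $\bar Q(x,\eta)\le Q(\eta)$ for all $\eta\in\mathbb F$. Outside Theorem 3 and its proof, budgets are constants.

For a family $\mathbb D$ of distributions on $\mathcal X$, a *schedule* is a sequence $\mathcal D_1,\dots,\mathcal D_T\in\mathbb D$, hidden from the learner. It generates independent points $X_t\sim\mathcal D_t$. A learner *achieves $(M,Q)$ on $\mathbb D$* if $\mathbb E\bar M(X,\eta)\le M$ and $\mathbb E\bar Q(X,\eta)\le Q$ for every schedule and every $\eta$.

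We often use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. The constants hidden in our theorems are universal.

### 2.1 Assumptions

**Assumption 1.** $\mathbb F$ is finite, of size $N\ge2$.

This holds throughout, and we write $\ell=3\ln(NT)$. Since the bounds with recall are polylogarithmic in $N$, they extend to the following infinite classes. In both cases, passing to a finite subclass changes all expected costs by $O(1)$.

First, suppose $\mathbb F$ has a finite $T^{-3}$-cover in the supremum norm. Replacing a model by its representative changes the law of the labels by at most $T^{-2}$ in total variation. For bounded Lipschitz families with $d$ parameters, such as linear or logistic models, this gives $\ln N=O(d\log T)$.

Second, suppose the labels come from a class $\mathbb C$ of VC dimension $d$. Suppose also that the learner knows a probability measure $\nu$ with $P(A)\le\lambda\nu(A)+T^{-3}$ for all $P\in\mathbb D$ and all $A$. The class has an $\epsilon$-cover under $\nu$ of size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995). For $\epsilon=T^{-3}/\lambda$, each classifier agrees with its representative on the whole stream with probability at least $1-2T^{-2}$.

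This second case includes densities bounded with respect to Lebesgue measure. It also includes every known family satisfying Yang's condition that its total variation $\epsilon$-covers have size $O(\epsilon^{-m})$. There we let $\nu$ be the uniform mixture of a $T^{-3}$-cover, which gives $\ln N=O(d(m+1)\log T)$. Yang's polynomial lower bounds do not conflict with this, because they choose $\mathbb D$ after the learner.

Some dependence on $\log N$ is unavoidable. Let the classifiers be the indicators of the root-to-leaf paths in a binary tree of depth $T=\log_2N$. Let the stream follow a random path, always presenting the left child of the current node. When that path is the target, every online learner makes $T/2$ mistakes in expectation. A clairvoyant learner makes at most one mistake on any target: it follows the path until it errs, and then predicts $-1$.

## 3 Related Work

**Stream-based Active Learning.** The closest works are Yang (2011) and Hanneke and Yang (2021). The latter studies the mistake–query trade-off for realizable i.i.d. streams, including a distribution-dependent analysis by splitting. For arbitrary streams and a well-specified model, Dekel, Gentile, and Sridharan (2012) treat linear classes. Sekhari, Sridharan, Sun, and Wu (2023) treat general classes, with bounds in terms of margins and the eluder dimension. Their lower bounds concern worst-case streams. We know of no earlier guarantee relative to the best trade-off on each individual stream, or on each drifting family.

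**Competitive Active Learning.** When the unlabeled data are given at the outset and only the final classifier matters, near-optimal learners are known. See Hegedüs (1995) and Dasgupta (2005) for the realizable case, and Price and Zhou (2023) for the agnostic case up to a constant factor in the error. Our Definition 1 modifies Dasgupta's index, and the lower bound in Theorem 1 follows his argument.

**Online Algorithms.** Ben-David, Kushilevitz, and Mansour (1997) compare online and clairvoyant passive learning in the worst case. Section 4 combines the halving algorithm (Littlestone, 1988) with the online set cover method of Alon, Awerbuch, Azar, Buchbinder, and Naor (2009). Azar, Chiplunkar, Kutten, and Touitou (2020) show in a similar spirit that set cover with delay does not need clairvoyance. Section 5 uses the minimax theorem to reduce to a Bayesian problem, as in Bubeck, Dekel, Koren, and Peres (2015), and its request rule is a relative of Thompson sampling.

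## 4 Active Learning in the Realizable Case

In this section, except for Lemma 2, the models are the members of a class $\mathbb C$ of $N$ classifiers. The labels are $Y_t=h^*(x_t)$ for some $h^*\in\mathbb C$, and $M$ is a positive integer.

### 4.1 Learning with a Fixed Stream

**Definition 1.** An *$M$-edge* of a sequence $x$ is a pair $\{g,h\}\subseteq\mathbb C$ that disagrees at $M$ or more times. Its *deadline* is the time of the $M$th disagreement. The pair $(t,y)$ *cuts* the edge if $t$ is at most its deadline and at least one of $g(x_t),h(x_t)$ differs from $y$. The *deadline splitting index* is
$$\rho_M(x)=\min_\pi\ \max_t\ \min_{y\in\{-1,+1\}}\pi\big(\text{edges cut by }(t,y)\big),$$
where $\pi$ ranges over distributions on $M$-edges. If there are no edges, $\rho_M(x)=1$.

A prefix of $x$ has index at least $\rho_M(x)$, since its edges are edges of $x$ with the same deadlines.

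**Theorem 1.** *(i) If $x$ is $(M,Q)$-feasible, then $\rho_{8M}(x)\ge1/(13Q)$.*

*(ii) Given $M$ and $\rho\in(0,1]$, there is a learner with recall, running in time polynomial in $N$ and $T$, such that for every $x$ with $\rho_M(x)\ge\rho$ and every target,*
$$\bar M=O(M\log N)\quad\text{and}\quad\bar Q=O(\rho^{-1}\log N\log^2T).$$

The learner keeps the set $V$ of classifiers consistent with the requested labels, and works in *phases*. At the start of a phase, it sets $V_0=V$ and lets $f$ be the majority vote of $V_0$. The phase ends as soon as $|V|<\frac34|V_0|$, and the next phase starts with the next round. There are at most $1+\log_{4/3}N\le5\ln N$ phases.

We say $g$ *dissents* at time $s$ if $g(x_s)\ne f(x_s)$. Requesting $Y_s$ either ends the phase or removes all dissenters at $s$ from $V$. If $h^*$ dissents at $s$, the request ends the phase. A time is *contested* if at least $\rho|V_0|/16$ members of $V$ dissent at it.

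The following subroutine is called once per round, from its creation until the phase ends.

> **Monitor$(G,t_0)$**, for $G\subseteq\mathbb C$
> 1. On creation, for each $s>t_0$, set $w_s=1/T$ and draw an independent $E_s\sim\mathrm{Exp}(1)$.
> 2. In round $t$, *process* in a fixed order each $g\in G$ that has at least $8M$ dissents in $(t_0,t]$. That is, let $S_g$ be the first $8M$ such times, and while $\sum_{s\in S_g}w_s<1$, double $w_s$ for all $s\in S_g$.
> 3. *Select* every $s\in(t_0,t]$ with $w_s\ln T\ge E_s$.

**Lemma 1.** *Suppose $\rho_M(x_{t_0+1},\dots,x_T)\ge\rho$, and the monitor is called in round $t$ only when no time in $(t_0,t]$ is contested. Condition on the history at its creation. Then the expected number of selected times is at most*
$$R=\big(1+2\rho^{-1}\log_2(2T)\big)\ln T.$$
*For each $g\in G$, the probability that $g$ is processed and no time in $S_g$ is selected is at most $1/T$.*

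*Proof.* Consider a call in round $t$. We claim that for any distribution on the classifiers processed so far, some time $s$ lies in $S_g$ with probability at least $\rho/2$.

At each time in $S_g$, at least half of $V_0$ agrees with $f$, so at least $|V_0|/4$ members of $V$ disagree with $g$. Let $V_g$ consist of the members of $V$ that disagree with $g$ at $M$ or more times in $S_g$. Counting disagreements gives
$$2M|V_0|\le8M|V_g|+M|V_0|,$$
so $|V_g|\ge|V_0|/8$.

Draw $g$ from the given distribution and $h$ uniformly from $V_g$. Then $\{g,h\}$ is an $M$-edge of $(x_{t_0+1},\dots,x_T)$, with deadline at most $\max S_g\le t$. So some $(s,f(x_s))$ with $s\in(t_0,t]$ cuts it with probability at least $\rho$. Since $s$ is not contested, $h$ dissents at $s$ with probability less than $\rho/2$. Hence, with probability at least $\rho/2$, $g$ dissents at $s$ and $s\le\max S_g$. This means $s\in S_g$, which proves the claim.

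Apply the claim with each $g$ weighted by the number of doubling steps it has caused. No weight is doubled more than $\log_2(2T)$ times, so there have been at most $2\rho^{-1}\log_2(2T)$ steps. Each step adds less than $1$ to the total weight. Thus $\sum_sw_s\le R/\ln T$ after every call.

The weights evolve deterministically, and only the round in which the calls stop is random. So every selected time satisfies $w_s\ln T\ge E_s$ for the last weight vector in this deterministic sequence whose total is at most $R/\ln T$. The expected number of such times is at most $R$. Finally, processing $g$ ensures $\sum_{s\in S_g}w_s\ge1$, so the probability that no time in $S_g$ is selected is at most $e^{-\ln T}$. □

*Proof of Theorem 1.* (i) Let $\pi$ attain $\rho=\rho_{8M}(x)$. For each $t$, choose $y_t$ so that $(t,y_t)$ cuts $\pi$-mass at most $\rho$. Run the clairvoyant learner with answers $y_t$, and independently draw $\{g,h\}\sim\pi$. With probability at least $1-8Q\rho$, none of the first $\lfloor8Q\rfloor$ answers cuts this edge.

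On that event, compare the runs on targets $g$ and $h$ with the same random seed. Either the run on $g$ makes more than $8Q$ requests, or the two runs predict identically through the deadline and together make at least $8M$ mistakes. By Markov's inequality, these events have probability at most $1/8$ and $1/4$. So $1-8Q\rho\le3/8$, and $\rho\ge1/(13Q)$.

(ii) In each phase, create Monitor$(V_0,0)$. In round $t$, do the following, stopping if the phase ends.

1. Predict $f(x_t)$.
2. While some $s\le t$ is contested, request $Y_s$.
3. Call the monitor and request the labels of all selected times.

Step 2 makes at most $4/\rho+1$ requests per phase, and Step 3 makes at most $R$ in expectation. The mistakes are dissents of $h^*$. Once $h^*$ has $8M$ dissents, the phase ends in that round, except with probability $1/T$. So each phase has at most $8M+1$ expected mistakes. Summing over phases completes the proof. □

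### 4.2 Learning with a Drifting Distribution

A guarantee on $\mathbb D$ averages over the stream separately for each model, whereas feasibility concerns all models on the same stream. The next lemma connects the two, and it holds with noise.

**Lemma 2.** *For any $\mathbb F$, suppose a learner with recall achieves $(M,Q)$ on $\mathbb D$. Then, for every schedule, the stream is $\big(O(\ell(M+\ell)),O(\ell Q)\big)$-feasible with probability at least $1-T^{-2}$.*

*Proof.* Run $k=\lceil45\ell\rceil$ independent copies of the learner. A copy about to exceed $20Q$ requests is halted, and predicts $+1$ from then on. In round $t$, ask each copy what it would predict if $X_t$ were its next point, and predict the majority answer. Then give $X_t$ to one copy chosen uniformly at random. This uses at most $20kQ$ labels.

Fix $\eta$. Call a copy *good* if it is never halted and its total excess loss on its own rounds is at most $20M$. Given the assignment of rounds, the copies are independent and each runs on a prefix of a schedule. So each is good with probability at least $0.9$. By Hoeffding's inequality, at least $3k/4$ are good, except with probability $e^{-2\ell}$.

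Let $c_{i,t}\in[0,1]$ be the excess loss of the answer of copy $i$ in round $t$, and let $J_{i,t}$ indicate that copy $i$ receives $X_t$. Since $c_{i,t}$ is determined before $J_{i,t}$, and $1-e^{-c}\ge c/2$ on $[0,1]$, the process
$$\exp\sum_{u\le t}c_{i,u}\Big(\frac1{2k}-J_{i,u}\Big)$$
is a supermartingale. So, except with probability $ke^{-2\ell}$, every good copy has $\sum_tc_{i,t}\le2k(20M+2\ell)$.

On these events, the majority answer is always shared by at least $k/4$ good copies. Its total excess loss is therefore at most $8k(20M+2\ell)$. The failure probability is at most $(k+1)e^{-2\ell}\le1/(NT^3)$.

By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ the stream is such that the conditional failure probability is at most $1/T$ for every $\eta$. Such a stream is feasible for the stated budgets. □

Let $\rho_M(\mathbb D)$ be the largest $\rho$ such that $\mathbb P(\rho_M(X)\ge\rho)\ge1-T^{-2}$ for every schedule.

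**Theorem 2.** *Let $\mathbb D$ be any family.*

*(i) If a learner with recall achieves $(M,Q)$ on $\mathbb D$, then $1/\rho_{M'}(\mathbb D)=O(\ell Q)$ for some $M'=O(\ell(M+\ell))$.*

*(ii) If $\rho_M(\mathbb D)\ge\rho$, then the learner of Theorem 1 achieves $\big(O(M\log N),O(\ell^3/\rho)\big)$ on $\mathbb D$.*

*Proof.* Part (i) follows from Lemma 2 and Theorem 1(i). Part (ii) follows from Theorem 1(ii), since streams with a smaller index add at most $1/T$ to either expectation. □

## 5 Learning with Noise

We now prove the main result.

**Theorem 3.** *For any $\mathbb F$ and any budgets $M,Q:\mathbb F\to[1,\infty)$, there is a learner with recall such that, for every $(M,Q)$-feasible stream $x$ and every $\eta\in\mathbb F$,*
$$\bar M(x,\eta)=O\big(M(\eta)\log N+\ell^3\big)\quad\text{and}\quad\bar Q(x,\eta)=O\big(\ell^5Q(\eta)\big).$$

The method of Section 4 does not suffice here. The clairvoyant learner may rely on a few noisy labels that rule out no model with high confidence, and those labels cannot be drawn again. We therefore imitate its behavior directly, requesting each label at a rate proportional to the chance that it would.

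We may assume that $\mathcal X$ is finite and that all models take values in $(0,1)$. Indeed, round each $\eta(z)$ to within $T^{-3}$ on a finite grid in $(0,1)$, and identify points with the same vector of rounded values. This changes every expected cost by at most $1$, so it at most doubles the budgets.

### 5.1 Two Probabilistic Lemmas

The first lemma is the discrete form of a lemma of Khas'minskii (1959).

**Lemma 3.** *Let $Z_1,\dots,Z_T\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $\mathbb E[\sum_{u\ge t}Z_u\mid\mathcal G_t]\le b$ for all $t$. Then $\mathbb E\exp\big(\sum_tZ_t/(2b)\big)\le2$.*

*Proof.* We have $(\sum_tZ_t)^j\le j!\sum_{t_1\le\dots\le t_j}Z_{t_1}\cdots Z_{t_j}$. Summing out the indices from last to first, each time conditioning on the preceding one, bounds the expectation by $j!\,b^j$. Now sum the exponential series. □

The second is a chain rule for the Hellinger distance; see Foster, Kakade, Qian, and Rakhlin (2021) for general versions. Let
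$$H(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)},\qquad c=10^{-3}.$$

**Lemma 4.** *A randomized procedure adaptively requests some of finitely many independent labels. The $s$th label equals $+1$ with probability $p_s\in(0,1)$ under $\mathbb P$, and with probability $p'_s\in(0,1)$ under $\mathbb P'$. If*
$$\sum_s\mathbb P(s\text{ is requested})\,H(p_s,p'_s)\le c,$$
*then $\mathbb P'(E)\ge\mathbb P(E)-1/12$ for every event $E$ determined by the run.*

*Proof.* Let $Z$ be the square root of the likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the answers so far. Stop the run early if $Z$ exceeds $2$. Under $\mathbb P$, requesting $s$ lowers $Z$ in conditional expectation by $Z\cdot H(p_s,p'_s)$. So the final value satisfies $\mathbb EZ\ge1-2c$. Since $\mathbb EZ^2=1$, we get $\mathbb E(Z-1)^2\le4c$.

An early stop therefore has $\mathbb P$-probability at most $4c$. By Cauchy–Schwarz, the two laws of the stopped run have total variation distance $\frac12\mathbb E|Z^2-1|\le2\sqrt c$. Finally, $4c+2\sqrt c<1/12$. □

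### 5.2 Imitating a Clairvoyant Learner

For each feasible $x$, fix a clairvoyant learner $\mathcal B_x$ that meets the budgets. Let $\mathcal B_x^n$ be the same learner, except that it stops when about to make request number $n+1$, and outputs $\bot$ from then on.

For now, suppose we are given a prior $\mu$ on feasible streams. The minimax theorem will remove it later.

Our *record* in round $t$ consists of $x_1,\dots,x_t$ and the labels obtained in earlier rounds. For $p:\mathcal X\to(0,1)$, let $\mathbb P_t^p$ denote probability in the following experiment. Draw $X\sim\mu$ conditioned on the recorded prefix. Keep the recorded labels, and draw all others independently according to $p$. Then run $\mathcal B_X$ on these labels with a fresh random seed.

Set $K=12\ell/c$ and $A=5(K+1)\ln N$. Let $\Lambda(g)$ be the likelihood, under $g$, of the labels obtained during the current phase.

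> **Mimic$(\mu)$**
>
> Start with $V=\mathbb F$ and cap $n=1$. At the start of each phase, set all $a_s=0$, and let $p(z)$ be the $\lceil|V|/2\rceil$th smallest of the values $g(z)$, $g\in V$. In round $t$:
> 1. Predict whichever of $\pm1$ is the more likely round-$t$ output of $\mathcal B_X^n$ under $\mathbb P_t^p$.
> 2. For each $s\le t$ whose label is not in the record, let $q_s=\mathbb P_t^p(\mathcal B_X^n\text{ ever requests }Y_s)$ and $\Delta_s=\min\{1,(Kq_s-a_s)^+\}$. Add $\Delta_s$ to $a_s$, and request $Y_s$ independently with probability $\Delta_s$.
> 3. If $\mathbb P_t^p(\mathcal B_X^n\text{ outputs }\bot\text{ in round }t)\ge1/3$, count an *alarm*. After more than $A$ alarms at the current cap, double $n$.
> 4. Call $g\in V$ *refuted* if $\Lambda(g')>e^\ell\Lambda(g)$ for some $g'\in V$. If at least $|V|/4$ models are refuted, remove them and start a new phase.

A model of maximum likelihood is never refuted, so $V$ stays nonempty and there are at most $5\ln N$ phases. No alarm occurs once $n\ge T$. Hence $n<2T$, and there are $O(\ell^3)$ alarms in total.

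Fix the true model $\eta$. Let $\mathbb P^\eta$ be the law under which $X\sim\mu$, the labels follow $\eta$, and Mimic and $\mathcal B_X$ run on the same labels with independent seeds. Let $\mathcal G_t$ be the history of Mimic when it predicts in round $t$. Its requests depend only on what it has observed. So the conditional law of the stream, the labels, and the run of $\mathcal B_X$, given $\mathcal G_t$, is $\mathbb P_t^\eta$.

Within a phase, write $d_s=H(p(x_s),\eta(x_s))$. Call a round *bad* if $\sum_sq_sd_s>c$, where the sum is over the times considered in Step 2. By Lemma 4, in a round $t$ that is not bad, each $o\in\{-1,+1,\bot\}$ satisfies
$$\mathbb P_t^\eta(\mathcal B_X^n\text{ outputs }o\text{ in round }t)\ \ge\ \mathbb P_t^p(\mathcal B_X^n\text{ outputs }o\text{ in round }t)-\tfrac1{12}.\tag{1}$$

**Lemma 5.** *Except on an event of $\mathbb P^\eta$-probability $O(1/(NT^2))$, there are at most $A$ bad rounds, and $\sum_sa_s\le21K\ell n\ln T$ at all times, where $n$ is the current cap.*

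*Proof.* Condition on the history before a phase that starts with $\eta\in V$. For a model or function $g$, let $g_s$ be the probability it assigns to the realized label $Y_s$. Put $u_s=\ln(\eta_s/p_s)$, and let $U$ be the sum of $u_s$ over the labels obtained so far in the phase.

*The truth cannot be much more likely than the median.* For each $s$, choose a set $W_s\subseteq V$, depending only on $x_s$, of exactly $\lceil|V|/2\rceil$ models $g$ for which $p(x_s)$ lies weakly between $\eta(x_s)$ and $g(x_s)$. For such $g$,
$$\mathbb E^\eta\Big[\frac{g_s}{p_s}\,\Big|\,x_s\Big]=1+\frac{(\eta(x_s)-p(x_s))(g(x_s)-p(x_s))}{p(x_s)(1-p(x_s))}\le1.$$
Let $U_g$ be the part of $U$ contributed by the times $s$ with $g\in W_s$. For $g\in V$, the following are nonnegative supermartingales starting at $1$:
$$\frac{\Lambda(g)}{\Lambda(\eta)},\qquad\frac{\Lambda(g)}{\Lambda(\eta)}e^{U_g},\qquad e^{U_g-U},\qquad\exp\Big(\sum_sa_sd_s-\frac U2\Big).\tag{2}$$
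For the first three, each new label contributes one of the factors $g_s/\eta_s$, $g_s/p_s$ with $g\in W_s$, $p_s/\eta_s$, or $1$. For the fourth, a trial with probability $\Delta_s$ multiplies $e^{-U/2}$ by a factor of mean $1-\Delta_sd_s\le e^{-\Delta_sd_s}$.

Except with probability $(3N+1)e^{-\ell}$, all the processes in (2) stay at most $e^\ell$. Assume this. The first shows that $\eta$ is never refuted. The second shows that every unrefuted $g$ has $U_g\le2\ell$. The third shows that every $g$ has $U_g\le U+\ell$.

Consider the end of a round that does not end the phase, so that fewer than $|V|/4$ models are refuted. If $U\ge0$, then
$$\frac U2\le\frac1{|V|}\sum_{g\in V}U_g\le2\ell+\frac{U+\ell}4.$$
Together with the fourth process in (2), this shows that at the end of every such round,
$$U\le9\ell\quad\text{and}\quad\sum_sa_sd_s\le6\ell.\tag{3}$$

*Bad rounds are few.* After Step 2, each time $s$ considered there has either $\Delta_s=1$ or $a_s\ge Kq_s$. So a bad round that does not end the phase satisfies
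$$c<\sum_sq_sd_s\le\sum_s\Delta_sd_s+\frac{6\ell}K=\sum_s\Delta_sd_s+\frac c2.$$
Such a round increases $\sum_sa_sd_s$ by more than $c/2$. By (3), the phase has at most $K+1$ bad rounds.

*The request probabilities have a small sum.* Fix a possible cap $n$. Let $\mathbb P^p$ be the law obtained by continuing from the start of the phase with all unrecorded labels drawn according to $p$. Let $I_s$ indicate that $\mathcal B_X^n$ ever requests $Y_s$. For all $s\le T$, and all rounds $t$ from the start of the phase on, define
$$q_{s,t}=\mathbb P_t^p(I_s=1)=\mathbb E^p[I_s\mid\mathcal G_t].$$
Let $m_{s,t}$ be the running maximum of $q_{s,t}$, started from the value $1/T$.

Whenever $m_{s,t}$ increases, it equals $q_{s,t}$. Hence
$$m_{s,t}-m_{s,t-1}\le q_{s,t}\ln\frac{m_{s,t}}{m_{s,t-1}}=\mathbb E^p\Big[I_s\ln\frac{m_{s,t}}{m_{s,t-1}}\,\Big|\,\mathcal G_t\Big].$$
For each $s$, the logarithms sum to at most $\ln T$, and $\sum_sI_s\le n$. So Lemma 3 applies to the increments of $\sum_sm_{s,t}$, with $b=n\ln T$. Except with $\mathbb P^p$-probability $2e^{-10\ell}$, it gives
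$$\sum_sm_{s,t}\le1+20\ell n\ln T\quad\text{for all }t.\tag{4}$$

During the phase, the likelihood ratio of $\mathbb P^\eta$ to $\mathbb P^p$ on $\mathcal G_t$ is $e^U$. So the $\mathbb P^\eta$-probability that (4) first fails in a round of the phase that begins with $U\le9\ell$ is at most $2e^{-\ell}$. By (3), every round of the phase begins that way.

There are at most $T$ possible caps, and we take a union bound over them. Since $I_s$ is nondecreasing in $n$, we have $a_s\le Km_{s,t}$, with $m_{s,t}$ defined from the current cap. Thus (4) gives the bound on $\sum_sa_s$.

Finally, $\eta$ remains in $V$, so the argument applies to each phase in turn. The total failure probability is at most $5\ln N\,(3N+1+2T)e^{-\ell}=O(1/(NT^2))$. □

### 5.3 Learning with a Fixed Stream

*Proof of Theorem 3.* Let $\pi$ be any distribution on pairs $(x,\eta)$ with $x$ feasible. Run Mimic$(\mu)$, where $\mu$ is the marginal law of $x$. Under $\pi$ the stream and the model may be dependent. We first analyze each $\mathbb P^\eta$, and then transfer the bounds to $\pi$. Let $\phi(x,\eta)$ be the $\mathbb P^\eta$-probability of the exceptional event in Lemma 5, given $X=x$.

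*Mistakes.* Consider a round that is not bad and has no alarm. Our prediction has $\mathbb P_t^p$-probability at least $1/3$ of being the output of $\mathcal B_X^n$. By (1), it has $\mathbb P_t^\eta$-probability at least $1/4$ of being the prediction $\hat Y_t^{\mathcal B}$ of $\mathcal B_X$. So our excess loss is at most $4\,\mathbb E^\eta[r_\eta(X_t,\hat Y_t^{\mathcal B})\mid\mathcal G_t]$. Define
$$\beta_t=\mathbb E^\eta\big[r_\eta(X_t,\hat Y_t^{\mathcal B})\mid X_1,\dots,X_t\big].$$
Given $X=x$, the law of our history in round $t$ depends only on $x_1,\dots,x_t$. Therefore
$$\bar M(x,\eta)\le4\sum_t\beta_t+O(\ell^3)+T\phi(x,\eta).\tag{5}$$
Every $\mathcal B_x$ meets its budget, so $\mathbb E_\mu[\sum_{u\ge t}\beta_u\mid X_1,\dots,X_t]\le M(\eta)$.

*Requests.* Let $Q^{\mathcal B}$ be the number of requests made by $\mathcal B_X$. For each power of two $n$, let $\sigma_n$ be the first round with $\mathbb P_t^\eta(Q^{\mathcal B}>n)\ge1/4$, or $\infty$ if there is none.

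Outside the exceptional event, cap $n$ is doubled only after an alarm in a round that is not bad. By (1), this implies $\sigma_n\le T$. So the final cap is at most $1+\sum_nn\,\mathbb I[\sigma_n\le T]$. Define
$$\gamma_t=\sum_nn\,\mathbb P^\eta(\sigma_n=t\mid X_1,\dots,X_t).$$
The expected number of requests equals the expected sum of all the $\Delta_s$ over all rounds, and that sum never exceeds $T^2$. So Lemma 5 gives
$$\bar Q(x,\eta)\le O(\ell^4)\Big(1+\sum_t\gamma_t\Big)+T^2\phi(x,\eta).\tag{6}$$
Doob's maximal inequality, applied to the martingales $\mathbb P_u^\eta(Q^{\mathcal B}>n)$ for $u\ge t$, gives
$$\mathbb E_\mu\Big[\sum_{u\ge t}\gamma_u\,\Big|\,X_1,\dots,X_t\Big]\le\sum_n4n\,\mathbb P^\eta(Q^{\mathcal B}>n\mid X_1,\dots,X_t)\le8Q(\eta).$$

*Removing the prior.* Since $\pi(x,\eta)\le\mu(x)$, every nonnegative $\psi$ satisfies
$$\mathbb E_\pi\psi\le\sum_\eta\mathbb E_\mu\psi(X,\eta).$$
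Taking $\psi=\phi$ gives $T^2\,\mathbb E_\pi\phi=O(1)$. Next take $\psi=\exp\big(\sum_t\beta_t/(2M(\eta))\big)$, and then $\psi=\exp\big(\sum_t\gamma_t/(16Q(\eta))\big)$. By Lemma 3, each has $\pi$-expectation at most $2N$. By Jensen's inequality,
$$\mathbb E_\pi\frac{\sum_t\beta_t}{M(\eta)}\le2\ln(2N)\quad\text{and}\quad\mathbb E_\pi\frac{\sum_t\gamma_t}{Q(\eta)}\le16\ln(2N).$$
With (5) and (6), this shows that for a universal constant $C$,
$$\mathbb E_\pi\left[\frac{\bar M(x,\eta)}{M(\eta)\ln N+\ell^3}+\frac{\bar Q(x,\eta)}{\ell^5Q(\eta)}\right]\le C.$$

Consider the finite zero-sum game in which one player picks a deterministic learner with recall, the other picks $(x,\eta)$ with $x$ feasible, and the payoff is the expression in brackets. We have shown that every mixed strategy $\pi$ has a response with payoff at most $C$. By the minimax theorem, one randomized learner has payoff at most $C$ against every such pair. □

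The mistake budget need not be supplied in advance.

**Corollary 1.** *Given only $Q\ge1$, there is a learner with recall that has $\bar M=O(M\log N+\ell^4)$ and $\bar Q=O(\ell^6Q)$, for every $M\ge1$, every $(M,Q)$-feasible stream, and every model.*

*Proof.* Follow the learner of Theorem 3 for the budgets $(2^j,Q)$, where $j\ge0$ is the least integer such that the current prefix extends to a $(2^j,Q)$-feasible stream. When $j$ increases, predict arbitrarily in that round, and then use recall to replay the new learner on the prefix. Each learner is run only on a prefix of a stream that is feasible for it. Sum the bounds over $j\le\lceil\log_2\min\{M,T\}\rceil$. □

### 5.4 Learning with a Drifting Distribution

Lemma 2 and Theorem 3 together give a learner that is nearly minimax for every drifting family.

**Corollary 2.** *For any $\mathbb F$, $M$, and $Q$, a single learner with recall achieves $\big(O(\ell^2(M+\ell)),O(\ell^6Q)\big)$ on every family $\mathbb D$ on which some learner with recall, possibly designed for $\mathbb D$, achieves $(M,Q)$.*

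## 6 Querying without Recall

We return to the realizable case and consider immediate learners. Such a learner may discover that a point was informative only after the point has passed. It can still use the discovery to decide which classifiers to watch more closely.

### 6.1 An Upper Bound

**Theorem 4.** *Given $M$, $\rho\in(0,1]$, and an integer $k\ge1$ with $N\le\rho^{-k(k+1)/2}$, there is an immediate learner that achieves*
$$\big(O(kM\log N),\ O(kR^k\log N)\big)$$
*on every $\mathbb D$ with $\rho_M(\mathbb D)\ge\rho$, where $R=O(\rho^{-1}\log^2T)$ is as in Lemma 1.*

*Proof.* A suffix of a schedule is a prefix of another schedule. So, with probability at least $1-1/T$, every suffix of the stream has index at least $\rho$. The other streams contribute $O(1)$ to each expectation, so we fix a stream with this property.

We use the phases of Section 4.1. Let $N_i=R^{(k-i+1)(k-i+2)/2}$, so that $N_1\ge N$, $N_{k+1}=1$, and $N_i/N_{i+1}=R^{k-i+1}$. A *guard* of level $i$ has a set $G$ of at most $N_i$ classifiers and a starting time $t_0$. If $i<k$, it runs Monitor$(G,t_0)$. Each phase begins with one guard, of level $1$, with $G=V_0$ and $t_0$ the preceding round. In round $t$:

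1. Predict $f(x_t)$.
2. Request $Y_t$ if $t$ is contested, or if some guard, of level $i$, has at least $N_{i+1}$ members of $G\cap V$ dissenting at $t$.
3. If the phase continues, call the monitors. For each time $s$ newly selected by a guard of level $i$, create a guard of level $i+1$ with starting time $t$ and set $\{g\in G\cap V:g\text{ dissents at }s\}$.

The new set has fewer than $N_{i+1}$ members, because otherwise Step 2 would have removed them in round $s$. Step 2 also ensures that no time in the phase is contested when a monitor is called, so Lemma 1 applies.

By induction, the expected number of level-$i$ guards in a phase is at most $R^{i-1}$. Each causes at most $R^{k-i+1}$ requests that do not end the phase. A phase therefore has at most $kR^k+4/\rho+1$ expected requests.

Suppose $h^*$ belongs to a guard of level $i<k$. By its $8M$th dissent after that guard starts, either the phase has ended or $h^*$ belongs to a guard of level $i+1$, except with probability $1/T$. At level $k$, its next dissent triggers a request and ends the phase. So a phase has at most $9kM$ expected mistakes. □

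### 6.2 A Minimax Lower Bound

**Theorem 5.** *Let $L\ge2$ be a power of two, $k\ge1$, $n=L^k$, and $T\ge64k^2n^2$. There are a class of $N=L^{k(k+1)/2}$ classifiers and a finite family $\mathbb D$ such that:*

*(i) a learner with recall achieves $\big(O(\ell\sqrt T),O(kL\log N)\big)$ on $\mathbb D$;*

*(ii) if an immediate learner, even one that knows $\mathbb D$, achieves $(M,Q)$ on $\mathbb D$ with $Q\le n/64$, then $M\ge T/(72n)$.*

*Proof.* Take a tree of depth $k$. The children of a node at depth $i-1$ are indexed by pairs $(j,b)$, where $j\in\{1,\dots,L\}$ is the *stage* and $b$ is a string of $(k-i)\log_2L$ bits. There are $\prod_iL^{k-i+1}=N$ leaves. We identify each node with the set of leaves below it. Each point of $\mathcal X$ is a set of leaves carrying a tag. The classifier $h_v$ of a leaf $v$ labels a point $+1$ exactly when the point contains $v$.

Each leaf $v$ has a *test point* $\{v\}$. Each non-root node $w=(j,b)$ has the following *hints*, tagged by $w$:

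- a *sibling hint* $(j',b')$, for each sibling of $w$ with $j'\ne j$;
- a *bit hint* for each bit position $r$, namely the union of the siblings $(j,b')$ with $b'_r\ne b_r$.

A node has at most $n$ hints. The distribution $P_v$ gives mass $T^{-1/2}$ to each hint of each of the $k$ non-root nodes on the path to $v$. The remaining mass, at least $7/8$, is on the test point of $v$. Let $\mathbb D$ consist of all the $P_v$.

(i) Call a non-root node *active* once all its hints have appeared. The learner keeps a node $u$ known to contain the target leaf $v^*$, initially the root. It predicts with $h_u$ if $u$ is a leaf, and predicts $-1$ otherwise.

Let $u_0=u$, and let $u_{i+1}$ be the first child of $u_i$ to have become active, if there is one. For each $u_i$ and each stage in which it has an active child, let $w$ be the first such child. Request the bit hints of $w$. If $w\ne u_{i+1}$, also request the sibling hint of $u_{i+1}$ that equals $w$. If the chain reaches a leaf whose test point has appeared, request that point.

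A positive sibling hint or test point identifies a node below $u$ that contains $v^*$. If a bit hint of $w$ is positive, then the bit hints of $w$ together identify such a node. In either case, move $u$ to that node and repeat within the same round. At most $k$ non-leaf values of $u$ occur, and each costs $O(k^2L\log L)=O(L\log N)$ labels.

Suppose all points in the support of $P_{v^*}$ have appeared. If some non-leaf $u_i$ contains $v^*$, then the child containing $v^*$ is active. That child either equals $u_{i+1}$ or is identified by the requests for its stage. If the chain reaches $v^*$, its test point is positive. So the learner ends the round with $u=v^*$.

Except with probability $1/T$, all hints of $P_{v^*}$ appear within the first $\lceil2\sqrt T\ln T\rceil$ rounds that use $P_{v^*}$. So the expected number of mistakes on test points is $O(\sqrt T\log T)$. Every $P_v$ has at most $k^2\log_2L$ hints containing $v^*$, so the expected number of mistakes on hints is $O(\sqrt T\log N)$.

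(ii) For each internal node $u$ and stage $j$, draw a string $b(u,j)$ uniformly and independently. Keeping only the children $(j,b(u,j))$ leaves a subtree with $n$ leaves, which we order lexicographically by stages. The schedule uses $P_v$ for a block of $m=\lfloor T/n\rfloor$ rounds for each of these leaves in turn. Any remaining rounds use a fixed member of $\mathbb D$. The target is the leaf of an independent, uniformly random block.

Consider the *null run*, in which every request is answered $-1$. A request *touches* the block in which it is made, and every later block whose leaf lies in the requested point.

Test points, bit hints, and sibling hints of earlier stages contain no later leaf. Consider a sibling hint $(j',b')$ at depth $i$, with parent $u$ and a later stage $j'$. The string $b(u,j')$ is independent of the past. So this hint contains $L^{k-i}$ later leaves with probability $L^{-(k-i)}$, and otherwise contains none.

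Each request thus touches at most two blocks in expectation. Hence the first $q=\lfloor n/8\rfloor$ requests of the null run touch the target's block with probability at most $1/4$.

Call a block *positive* if the null run predicts $+1$ on at least half of its test points. We bound three further events.

- The true run makes more than $q$ requests. This has probability at most $1/8$, by Markov's inequality.
- The target's block is the first positive block. This has probability at most $1/n\le1/2$.
- Some block has fewer than $m/2$ test points. This has probability at most $ne^{-m/4}<1/72$, by Hoeffding's inequality.

With probability at least $1/9$, none of these four events occurs. The true run then coincides with the null run through the target's block. Either an earlier block is positive or the target's block is not positive. In both cases the learner makes at least $m/4\ge T/(8n)$ mistakes. Averaging over the random schedule and target gives $M\ge T/(72n)$. □

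To compare the two bounds, fix $k$, let $L$ grow, and take $T=n^3$. By Theorem 2(i), this family satisfies the hypotheses of Theorem 4 with $M=\tilde O(\sqrt T)$ and $L\le1/\rho=\tilde O(L)$. Yet an immediate learner with $o(T^{2/3})$ mistakes needs $\Omega(L^k)$ labels. So the exponent $k$ in Theorem 4 is exact.

Alternatively, take $L=2$ and $T=n^3$, and let $k$ grow, so that $\log N=O(\log^2T)$. With recall, $O(\log^3T)$ labels give $\tilde O(\sqrt T)$ mistakes. Without recall, every learner needs $\Omega(T^{1/3})$ labels or makes $\Omega(T^{2/3})$ mistakes.

## 7 Discussion

Under drift, a point may arrive before there is any reason to think its label useful. Theorem 3 shows that keeping such points removes essentially all of the advantage of knowing the future. Theorems 4 and 5 measure the cost of discarding them.

Our results assume a known horizon and a well-specified model class of small entropy. They do not cover the class of all conditional distributions satisfying a Tsybakov condition, whose entropy can be infinite. The learner of Theorem 3 is the solution of a large finite game, and we do not know whether it can be implemented in time polynomial in $N$ and $T$, as it can in the realizable case. Finally, the results of Section 6 concern noiseless labels. Does the same relation between $N$ and the exponent $k$ govern immediate learners under noise?
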